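# Counting the Counterfactual Domains That Determine Worst-Case Balancing Weights for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the weights that balance one dose group against all other dose groups of a continuous treatment. Wang et al. (2022) learn such weights by minimizing the largest Integral Probability Metric (IPM) distance to a continuum of counterfactual domains. We ask how many of these domains determine the solution. For the maximum mean discrepancy, suppose that the similarity of two dose groups is a translation-invariant, totally positive kernel with spectral decay $\exp\{-(1+o(1))|\xi|^\beta/\beta\}$, and let $L$ measure the strength of selection. There is a threshold at $\beta=1/2$. Below it, a whole interval of doses is active for large $L$. Above it, finitely many doses are active for large $L$, and their number is asymptotic to
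$$\frac{\{\pi(2\beta-1)L\}^{2\beta/(2\beta-1)}}{4\pi^2\beta}.$$
We also find their limiting distribution. Every exponent in $[4/3,\infty)$ occurs. In particular, finiteness holds for $1/2<\beta<1$, where the kernel is not analytic.

## 1 Introduction

Estimating the average dose-response function (ADRF) from observational data is difficult because units that receive different doses have different covariates. Wang et al. [1] bound the resulting error by a re-weighted factual loss plus
$$\mathrm{IPM}_{\max}=\max_{s\in[0,1]}\mathrm{IPM}(p_s,p_t^w).$$
Here $p_s$ is the covariate distribution at dose $s$, and $p_t^w=wp_t$ is the re-weighted distribution at the factual dose. Their algorithm, ADMIT, replaces the maximum by one over a grid of doses. It updates its re-weighting network with the gradient of this term alone.

Their analysis treats the grid as an approximation to infinitely many domains. At the optimal weights, however, only some doses attain the maximum. This raises a question: **when is a finite grid exact, how large must it be, and where should its points lie?**

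We answer it at the population level for a class of models that includes Gaussian and logistic covariate shifts. Our contributions are threefold. (1) We observe that the optimal weights target a mixture of dose groups that does not depend on the distribution of the dose. (2) We locate the smoothness threshold between finitely and infinitely many active doses. (3) Above the threshold, we determine their number and distribution, with sharp constants.

## 2 Related Work

IPM bounds for binary treatments go back to Shalit et al. [2]. For continuous treatments, other balancing criteria measure the overall dependence between dose and covariates [3]. The maximum over dose groups in [1] leads instead to a smallest enclosing ball, whose duality theory is classical [4].

In our models the dual problem minimizes a kernel energy on an interval. The same problem governs high minima of Gaussian processes [5]. Its solution has finite support for suitable analytic kernels [6] and can have full support for rough ones [7]. We know of no earlier asymptotic count of its atoms, or of a threshold between these behaviours.

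The closest counting results concern a different functional, the mutual information of the amplitude-constrained Gaussian channel. Smith [8] proved discreteness of the optimal input. Dytso et al. [9] obtained a quadratic upper bound from total positivity and complex zero counting, and we use both tools. Abbott and Machta [10] predicted the exponent $4/3$ by studying a lattice with slowly varying spacing. Recent preprints give a lower bound of that order, through exponential flatness of the output density [11], and asymptotic counts [12, 13]. Our case $\beta=2$ is the kernel-energy counterpart of these results, and we do not claim the exponent $4/3$ as new. What is new is the law for general $\beta$, the threshold, and finiteness without analyticity.

The weighted identities below are of Caccioppoli and Pohozaev type. The use of $\tanh$ follows Kato's positive commutators [14], and the test function for gaps is of the kind studied by Logan [15].

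## 3 Problem Formulation

Let the IPM be the maximum mean discrepancy (MMD) of a bounded, continuous, characteristic kernel. Write $e_s$ for the mean embedding of $p_s$, so that $\mathrm{IPM}(p_s,p_t)=\|e_s-e_t\|$. We assume that $s\mapsto e_s$ is continuous and that the $p_s$ are mutually absolutely continuous. Weights satisfy $w\ge0$ and $\int w\,dp_t=1$.

A dose $s$ is *active* if it attains $\mathrm{IPM}_{\max}$ at weights that minimize $\mathrm{IPM}_{\max}$. Let $\mathcal A$ be the set of active doses.

**Assumption 1.** *For constants $a_0,L>0$, we have $\langle e_s,e_t\rangle=a_0k(L(s-t))$. Here $k$ is the probability density with Fourier transform $\hat k=1/P$, where*
$$P(\xi)=e^{\sigma^2\xi^2/2}\prod_j(1+\tau_j^2\xi^2),\qquad \sigma,\tau_j\ge 0,\quad\sum_j\tau_j^2<\infty.$$
*Moreover, $Q(\xi):=\log P(\xi)\sim\xi^\beta/\beta$ as $\xi\to\infty$, for some $\beta\in(0,2]$.*

The product form is Schoenberg's description of the symmetric totally positive densities [16]. The factor $1/\beta$ fixes the unit of length. We keep $k$ fixed and let $L$ grow. The best constant in the smooth-shift condition $\mathrm{IPM}(p_s,p_t)\le\alpha|s-t|$ of [1] is $\alpha=L\sqrt{a_0|k''(0)|}$, so $L$ is a normalized version of their $\alpha$. Section 5 gives examples.

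## 4 Theoretical Analyses

We first identify the optimal weights, then count the active doses, and finally state the estimates behind the count. Proofs are in Appendix A.

### 4.1 Target of the optimal weights

For a probability measure $\lambda$ on $[0,1]$, put $e_\lambda=\int e_s\,d\lambda(s)$ and $V(\lambda)=\int\|e_s-e_\lambda\|^2d\lambda(s)$. The following is the enclosing-ball duality in our setting.

**Theorem 1.** *Let $\lambda^*$ maximize $V$. For every $t$, a weight $w$ minimizes $\mathrm{IPM}_{\max}$ if and only if $p_t^w=\int p_s\,d\lambda^*(s)$. Moreover, $\operatorname{supp}\lambda^*\subset\mathcal A$.*

*Under Assumption 1, $\lambda^*$ is unique and symmetric about $1/2$. Restricting the maximum to a closed set of doses preserves the optimal value if and only if that set contains $\operatorname{supp}\lambda^*$.*

Thus $\operatorname{supp}\lambda^*$ is the smallest exact grid.

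### 4.2 Number of active doses

Assumption 1 is in force from now on.

**Theorem 2.** *If $\beta<1/2$, there is $d_*<\infty$, depending only on $k$, such that $[d_*/L,\,1-d_*/L]\subset\mathcal A$ whenever $L>2d_*$.*

**Theorem 3.** *If $1/2<\beta\le2$, then $\mathcal A$ is finite for all large $L$. For every fixed interval $B\subset[0,1]$ of positive length, both $\#(\mathcal A\cap B)$ and $\#(\operatorname{supp}\lambda^*\cap B)$ are asymptotic, as $L\to\infty$, to*
$$\frac L{2\pi}\int_B\big\{2\pi(2\beta-1)L\min(s,1-s)\big\}^{1/(2\beta-1)}ds.$$
*In particular,*
$$\#\mathcal A\sim\#\operatorname{supp}\lambda^*\sim\frac{\{\pi(2\beta-1)L\}^{2\beta/(2\beta-1)}}{4\pi^2\beta}.$$

Informally, the spacing at distance $d$ from an end, in the units of $k$, is $2\pi/\omega$, where
$$\int_0^\omega Q'(\xi)^2d\xi\approx2\pi d.$$
When $\beta<1/2$ the integral converges at infinity, so the spacing reaches zero at a finite distance.

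### 4.3 Bounds on the slack

Move $\lambda^*$ to $I=[-L/2,L/2]$ by $x=L(s-1/2)$, and divide it by its energy $\iint k(x-y)\,d\lambda^*d\lambda^*$. Call the result $\lambda$, and set
$$\nu=\lambda-dx,\qquad F=k*\nu=k*\lambda-1,$$
where $dx$ is Lebesgue measure on $\mathbb R$. At the optimum, the slack $\mathrm{IPM}_{\max}^2-\mathrm{IPM}(p_s,p_t^w)^2$ is a positive multiple of $F(x)$. Hence $F$ is even, the active doses are its zeros in $I$, and
$$F\ge0\text{ on }I,\qquad F=0\text{ on }\operatorname{supp}\lambda.\tag{1}$$

For a large parameter $N$, we *rescale* by multiplying lengths and masses by $N^{1/\beta}$, keeping the same symbols. Then (1) and $F=k*\nu$ persist, and
$$\hat k=1/P=e^{-Nq_N},\qquad q_N(\xi)\to q(\xi):=|\xi|^\beta/\beta.$$
The following lemmas use rescaled units and concern arbitrary sequences with $N\to\infty$. In the first, $L$ is unrestricted.

**Lemma 1.** *Fix $\omega>0$ and $0<b<2\pi/q'(\omega)$. There is $c>0$ such that the following holds for all fixed $\Delta,c_1>0$. Let $J=[x_-,x_+]\subset I$ have length $O(N^2)$, and let $z\in J$ be at least $\Delta N^2$ from both ends. Suppose $F\le e^{-Nq(\omega)+o(N)}$ on $J$.*

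*(a) If $b<\pi/q'(\omega)$, then $F(z)\le e^{-N[q(\omega)+\min(b\Delta,c)]+o(N)}$.*

*(b) If $F\le e^{-N[q(\omega)+c_1]+o(N)}$ on $[x_+-\Delta N^2,x_+]$, then $F(z)\le e^{-N[q(\omega)+\min(b\Delta,c,c_1)]+o(N)}$.*

Iterating part (a) gives Theorem 2. For $\beta>1/2$, choose $N$ by $N^{2-1/\beta}=L/2$, so that $I=[-N^2,N^2]$. Define $\Lambda$ and $\omega(\cdot)$ by
$$\Lambda(\omega)=\int_0^\omega q'^2=\frac{\omega^{2\beta-1}}{2\beta-1},\qquad\Lambda(\omega(u))=2\pi(1-|u|).$$

**Lemma 2.** *Let $\beta>1/2$. If $z/N^2\to u\in[-1,1]$, then $|F(z)|\le e^{-Nq(\omega(u))+o(N)}$.*

The next lemma shows that this bound is attained in every short window. Its proof compares $\lambda$ with a slowly varying lattice and averages over the phase of the lattice.

**Lemma 3.** *Let $\beta>1/2$ and fix $a>0$. If $W=[z-aN,z+aN]\subset I$ and $z/N^2\to u$, then $\max_WF\ge e^{-Nq(\omega(u))-o(N)}$.*

Lemma 2 forces the atoms to be dense enough, and Lemma 3 leaves no room for more. Together they give Theorem 3.

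## 5 Examples

Suppose $X=Z+Tv$ with $Z$ independent of $T$, and let the MMD kernel be $k_0(x-x')$. Then $\langle e_s,e_t\rangle=\mathbb E\,k_0(Z-Z'+(s-t)v)$, where $Z'$ is an independent copy of $Z$.

**Gaussian kernel.** Take bandwidth $h$ and $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular, in any dimension. Then $\beta=2$ and $L^2=v^\top(h^2\mathrm{Id}+2\Sigma)^{-1}v$. The smallest exact grid has about $0.252L^{4/3}$ points. For scalar logistic $Z$, the same law holds with $L=|v|/h$. The logistic model also satisfies the uniform overlap condition of [1] when the dose density is bounded below.

**Other kernels.** Let $Z$ be Laplace. For $0<\beta<2$, let $k_0$ be the density of $\sum_jj^{-1/\beta}Z_j$, with $Z_j$ independent standard Laplace variables. Since $\sum_j\log(1+j^{-2/\beta}\xi^2)\sim\pi\xi^\beta/\sin(\pi\beta/2)$, Assumption 1 holds after a change of units. The count is asymptotic to $L^2/4$ at $\beta=1$ and to $\pi L^3/24$ at $\beta=3/4$.

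**Effect on the ADRF.** Let $\mathbb E[Y^t\mid X=x]=g(t)+\gamma^\top x$ in these models. By the symmetry of $\lambda^*$, the optimally re-weighted outcome mean differs from the ADRF by $\gamma^\top v\,(1/2-\mathbb ET)$. This is a statement about the weights. ADMIT ends by averaging a fitted regression over the unweighted sample, so it need not inherit this bias when the regression is correctly specified.

## 6 Conclusion

In the models of Assumption 1, strong selection leaves finitely many counterfactual domains active when $\beta>1/2$, and a continuum when $\beta<1/2$. The smallest exact grid grows faster than linearly in $L$ and is densest at intermediate doses. These results concern exact population optima; approximate optima may need fewer doses. We have not treated $\beta=1/2$, polynomially decaying spectra, or kernels that are not totally positive.

## A Proofs

### A.1 Proof of Theorem 1

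A maximizer exists because $V$ is weakly continuous. Differentiating $V$ at $\lambda^*$ towards a point mass gives $\|e_s-e_{\lambda^*}\|^2\le V(\lambda^*)$ for all $s$. Integration shows that equality holds on the support. For any element $e$ of the Hilbert space,
$$\max_s\|e_s-e\|^2\ge\int\|e_s-e\|^2d\lambda^*=V(\lambda^*)+\|e-e_{\lambda^*}\|^2.$$
So $e_{\lambda^*}$ is the unique optimal embedding, and the squared optimal value is $\max V$. Absolute continuity makes it attainable by a weight, and a characteristic kernel determines the distribution.

The same argument applies to any closed set of doses. Under Assumption 1,
$$V(\lambda)=a_0\Big\{k(0)-\iint k(L(s-t))\,d\lambda\,d\lambda\Big\}$$
is strictly concave because $\hat k>0$. Uniqueness, symmetry and the last assertion follow. ∎

### A.2 Conventions and tools

Write $\hat g(\xi)=\int e^{-i\xi x}g(x)dx$ and $D=-i\,d/dx$. A quantity is *negligible* if it is $O(e^{-MN})$ for every fixed $M$. Positive constants $c,C$ may change from line to line.

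The product formula gives $|P(\xi)|\le P(|\xi|)$ for complex $\xi$, and $|P(\xi+iy)|\ge P(\sqrt{\xi^2-y^2})$ for real $|y|\le|\xi|$. In the original units, $|Q'(\xi)|\le C|\xi|$ and $|Q''|\le C$ on a thin strip around $\mathbb R$. Thus $k$ is smooth, and all its derivatives decay exponentially.

In the sector $|\arg\xi|<\pi/4$ we have $|\hat k|\le1$ and $|Q(\xi)|\le CQ(|\xi|)$. By Vitali's theorem, $q_N\to\xi^\beta/\beta$ locally uniformly there. By monotonicity, $q_N\to q$ locally uniformly on $\mathbb R$. On $\mathbb R$ we also have $q_N\le C(1+\xi^2)$, and $q_N\ge q/2$ for $|\xi|\ge1$ and large $N$. Each of the first two derivatives of $\hat k$ costs at most a factor $N^C(1+|\xi|)$.

Since $k*\lambda=1$ on $\operatorname{supp}\lambda$ and $k(0)>0$, unit intervals have bounded $\lambda$-mass in the original units, uniformly in $L$. Hence $F$ and each of its derivatives are bounded uniformly in $L$ and $N$. After rescaling, $|\nu|([x,x+1])\le N^C$.

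We use five tools.

**(T1)** $\|T(D)\nu\|_\infty\le N^C(\|T\|_1+\|T''\|_1)$. Indeed, the kernel of $T(D)$ is at most $(\|T\|_1+\|T''\|_1)/(1+x^2)$ in modulus.

**(T2)** If $g$ is bounded and holomorphic on a strip containing $\mathbb R$ and $\mathbb R+iy$, then
$$\|T(D)g\|_\infty\le C\|e^{y\xi}T\|_{H^1}\|g(\cdot+iy)\|_\infty.$$
This holds because $g(\cdot+iy)$ has transform $e^{-y\xi}\hat g$, and an $H^1$ symbol has an integrable kernel.

**(T3)** For fixed $l>0$, if $\int|F|\le e^{-lN+o(N)}$ over a unit interval, then $|F|+|F'|\le e^{-lN+o(N)}$ there. This is the Gagliardo–Nirenberg inequality, with a bounded derivative of arbitrarily high fixed order.

**(T4)** Let $m$ be a fixed bounded function supported in $[-\Omega,\Omega]$, convolved with the centred Gaussian density of variance $N^{-3/2}$. Then
$$|m(\xi+iy)|\le C\exp\{\tfrac12N^{3/2}(y^2-(|\xi|-\Omega)_+^2)\}.$$
Shifting the contour by $\pm iN^{-1/3}$ bounds the kernel of $(Pm)(D)$ by
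$$\exp\{Nq(\Omega)+o(N)-N^{-1/3}|x|\}.$$
We write $m_\Omega$ when the initial function is the indicator of $[-\Omega,\Omega]$. Its kernel is $\frac{\sin\Omega x}{\pi x}e^{-x^2/(2N^{3/2})}$. For fixed $\eta>0$, the function $1-m_\Omega$ and its derivatives are negligible on $|\operatorname{Re}\xi|\le\Omega-\eta$, $|\operatorname{Im}\xi|\le C/N$.

**(T5)** (Variation diminishing [16].) Let a signed measure have uniformly bounded variation on unit intervals. If $\mathbb R$ splits into $n+1$ consecutive intervals, possibly points, on each of which the measure has one sign, then its convolution with $k$ has at most $n$ sign changes.

### A.3 Proof of Lemma 1

Translate so that $z=0$. Put $\varepsilon=e^{-Nq(\omega)}$, $\kappa=b/N$ and $\chi=1+\tanh(\kappa x/2)$. Choose $\eta\in(0,\omega)$ so small that, on $[\omega-\eta,\omega+3\eta]$,
$$\max q'<2\theta,\qquad\theta:=\min(\pi/b,\ \min q').\tag{2}$$
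In case (a), also require $b\max q'<\pi$ there.

Let $\Gamma$ be the indicator of $[x_-+N^{7/4},x_+-N^{7/4}]$ convolved with the Gaussian density of variance $N^2$. It is negligible outside $J$, with Gaussian tails. Define
$$G=\Gamma F,\qquad h=\vartheta(\chi G)'+\chi'G,\qquad m=m_{\omega+2\eta},\qquad\Psi=Pm,$$
where $\vartheta=0$ in case (a) and $\vartheta=1$ in case (b). We estimate $\mathcal B=\int h\,\Psi(D)G\,dx$ in two ways.

The hypothesis gives $|\hat G|\le\varepsilon e^{o(N)}$. Applying (T1) to the symbol $\hat\Gamma(\xi-\cdot)\hat k$ gives
$$|\hat G(\xi)|\le N^C\int(1+v^2)e^{-N^2(\xi-v)^2/4}\,\hat k(v)\,dv.$$
Hence, uniformly for $\Omega\ge0$ in bounded sets,
$$\int_{|\xi|\ge\Omega}(1+|\xi|)|\hat G|\,d\xi\le e^{-Nq(\max(\Omega,\omega))+o(N)}.\tag{3}$$
In particular, $\|\Psi(D)G\|_\infty\le e^{o(N)}$.

*Step 1: use of optimality.* Since $\Psi(D)F=m(D)\nu$,
$$\mathcal B=\int h\,d\nu-\int(1-m)(D)h\,d\nu-\int h\,\Psi(D)((1-\Gamma)F)\,dx.\tag{4}$$
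By (1), $G$ and $G'$ vanish on $\operatorname{supp}\lambda$ away from the ends of $I$. At those ends they are negligible. So the first term is $-\int h\,dx=-\int\chi'G\,dx$, up to a negligible error.

For the second term, split $\hat G$ at $|\xi|=\omega+\eta/2$. By (3), the high part contributes $O(\varepsilon e^{-cN})$ to $\|(1-m)(D)h\|_\infty$. The low part contributes to $h$ a function that is holomorphic on $|y|\le1/\kappa$ and bounded at $x+iy$ by $\varepsilon e^{(\omega+\eta/2)|y|+o(N)}$. Split $1-m$ smoothly into a negligible piece supported in $|\xi|\le\omega+3\eta/2$ and two pieces supported in $\pm\xi\ge\omega+\eta$. Then (T2), with $y=\mp1/\kappa$, again gives $O(\varepsilon e^{-cN})$. Outside an interval of length $O(N^2)$, the function $(1-m)(D)h$ has negligible Gaussian tails. So the second term is $O(\varepsilon e^{-cN})$.

In the third term, $\Psi(D)((1-\Gamma)F)=m(D)\nu-\Psi(D)G$ is at most $e^{o(N)}$ in modulus. By (T4), it is negligible at points of $J$ farther than $3N^{7/4}$ from the ends. In the two end zones, (T3) bounds $|G|+|G'|$ by $\varepsilon e^{o(N)}$. There $\chi'\le e^{-b\Delta N+o(N)}$, and $\chi$ obeys the same bound in the left zone. In case (b), the extra hypothesis controls the right zone. Therefore
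$$\Big|\mathcal B+\int\chi'G\,dx\Big|\le\varepsilon e^{o(N)}\big(e^{-cN}+e^{-b\Delta N}+\vartheta e^{-c_1N}\big).\tag{5}$$

*Step 2: positivity.* Integrate the $\vartheta$ term of $\mathcal B$ by parts, and symmetrize the double integrals using that the kernel of $\Psi(D)$ is even. Then apply
$$\tanh X-\tanh Y=\frac{\sinh(X-Y)}{\cosh X\cosh Y},$$
$$\frac{\operatorname{sech}^2X+\operatorname{sech}^2Y}2=\frac{\cosh(X-Y)}{\cosh X\cosh Y}-\frac{\sinh^2(X-Y)}{2\cosh^2X\cosh^2Y}.$$
With $G_j=G\operatorname{sech}^j(\kappa x/2)$, Plancherel's identity gives
$$2\pi\mathcal B=\int\big(s_1|\hat G_1|^2+s_2|\hat G_2|^2\big)d\xi,$$
where
$$s_1=\tfrac\vartheta2\operatorname{Im}\big[(\xi+\tfrac{i\kappa}2)\Psi(\xi+\tfrac{i\kappa}2)\big]+\tfrac\kappa2\operatorname{Re}\Psi(\xi+\tfrac{i\kappa}2),\qquad s_2=\tfrac\kappa8\big[\Psi(\xi)-\operatorname{Re}\Psi(\xi+i\kappa)\big].$$
Both symbols are even. On $|\xi-\omega|\le\eta$, we have $\Psi(\xi+iy/N)/P(\xi)\to e^{iyq'(\xi)}$ uniformly for bounded $y$. On this band $\sin(bq'/2)$ and $1-\cos(bq')$ are positive, and in case (a) so is $\cos(bq'/2)$. Thus $s_1,s_2>0$ there for large $N$.

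The transforms of $\operatorname{sech}^j(\kappa x/2)$ are at most $N^C(1+|\xi|)e^{-\pi|\xi|/\kappa}$. So (3) gives, for $|\xi|\le\omega+3\eta$,
$$|\hat G_j(\xi)|\le\varepsilon e^{-N\theta(|\xi|-\omega)_++o(N)}.$$
On the same range, $|s_j|\le e^{Nq(\xi)+o(N)}$. Hence $|\xi|\le\omega-\eta$ contributes $O(\varepsilon e^{-cN})$. By (2), so does $\omega+\eta\le|\xi|\le\omega+3\eta$. The rest is negligible by (T4). Thus $\mathcal B\ge-C\varepsilon e^{-cN}$.

Now (5) bounds $\int\chi'G$ from above. Since $G\ge0$ on $J$, this integral is at least $c\kappa\int_{-1}^1F$, up to a negligible error. Apply (T3). The exponent $c$ depends only on $\omega$, $b$ and $\eta$. ∎

### A.4 Proofs of Theorem 2 and Lemma 2

*Step 1: an initial bound.* Use the original units. Let $z\in I$ be at distance $d$ from the ends. For small $\kappa$, put $v(x)=\operatorname{sech}\kappa(x-z)$ and $g_\pm=e^{\pm\kappa(x-z)/2}v\nu$. Since $1/v$ is an average of two exponentials, (1) gives
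$$-\int vF\,dx=\int vF\,d\nu=\frac1{4\pi}\sum_\pm\int\operatorname{Re}\hat k(\xi+i\kappa/2)\,|\hat g_\pm|^2d\xi.$$
The symbol is nonnegative for $|\xi|\le c/\kappa$, because $|Q'(\xi)|\le C|\xi|$. Beyond that range it is $O(e^{-c|\xi|^\beta})$, while $|\hat g_\pm|\le C/\kappa$. Since $F\ge-1$ everywhere,
$$\int_IvF\,dx\le o_{\kappa\to0}(1)+4\kappa^{-1}e^{-\kappa d}.$$
As $F$ is Lipschitz and nonnegative on $I$, it follows that $F(z)\to0$ as $d\to\infty$, uniformly in $L$.

*Step 2: iteration.* Apply Lemma 1(a) with $\omega=b=\Delta=1$. Since it holds along arbitrary sequences, there are $N_0,c>0$, independent of $L$ and $d$, with the following property. If $N\ge N_0$ and $F\le e^{-N/\beta}$ at all points of $I$ at original distance at least $d$ from the ends, then $F\le e^{-(1+c)N/\beta}$ at distance at least $d+N^{2-1/\beta}$.

Step 1 supplies a starting distance $d_0$. With $N_j=(1+c)^jN_0$, we obtain $F\le e^{-N_j/\beta}$ at distance at least
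$$d_0+\sum_{i<j}N_i^{2-1/\beta}.$$
For $\beta<1/2$ the series converges, which proves Theorem 2. For $\beta>1/2$ we obtain $F\le\exp(-cd^{\beta/(2\beta-1)})$ at all large distances $d$.

*Step 3: the sharp constant.* Return to $I=[-N^2,N^2]$. For $0<u<1$, define
$$\ell(u)=\liminf_{N\to\infty}\Big(-N^{-1}\log\max_{|x|\le uN^2}F\Big).$$
This function is nonincreasing, and it is positive by Step 2.

Suppose $\ell(u)=q(\omega)<\infty$. Lemma 1(a) gives $\ell(u/2)\ge\ell(u)+c_1$ for some $c_1>0$. Apply Lemma 1(b) on $J=[-uN^2,uN^2/2]$ to points $z\le0$, and use evenness. For each $b<2\pi/q'(\omega)$, we get $\ell(u-\Delta)\ge\ell(u)+b\Delta$ for all small $\Delta$.

So the nondecreasing function $d\mapsto\Lambda(q^{-1}(\ell(1-d)))$ has lower right derivative at least $2\pi$ wherever it is finite. It is therefore at least $2\pi d$. This says that $\ell(u)\ge q(\omega(u))$, and Lemma 2 follows by continuity of $\omega$. For $|u|=1$, boundedness of $F$ suffices. ∎

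### A.5 Convolution of a slowly varying oscillation

Let $\Sigma_M=\{x\in\mathbb C:|\operatorname{Im}x|\le MN\}$. The norm of $BV(I)$ is the supremum norm plus the total variation. Conditions on $\Sigma_M$ are required for every fixed $M$ and all large $N$.

**Lemma 4.** *Let $\varphi$ be real on $\mathbb R$, with $0<c_0\le\varphi'\le C_0$ there. Suppose that $\varphi$ and $g$ are holomorphic on $\Sigma_M$, with $|g|\le1$ and $|\varphi''|\le C_MN^{-2}$, and that*
$$\int_I\sup_{|h|\le MN}|\varphi'''(x+h)|\,dx\le C_MN^{-2}.$$
*Put $R(x,h)=\varphi(x+h)-\varphi(x)-h\varphi'(x)$ and $Y(x)=Nq'(\varphi'(x))$. Then $k*(ge^{i\varphi})=e^{i\varphi-Nq_N(\varphi')}E$, where*
$$E(x)=g(x+iY(x))\,e^{iR(x,iY(x))}+o(1)$$
*uniformly on each $\Sigma_M$. If $g=1$, the error also tends to zero in $BV(I)$.*

*Proof.* Fix a target strip $\Sigma_{M_1}$ with $M_1\ge1$, and a large constant $B$. Since $|\hat k|\le1$ in a sector, Bernstein's approximation theorem gives a polynomial $\Pi$ of degree at most $AN$, with $A=A(B)$, such that $|\Pi-\hat k|\le e^{-BN}$ on a fixed complex neighbourhood of $[c_0/3,3C_0]$. Bernstein's growth inequality gives $|\Pi|+|\Pi'|\le e^{CAN(1+|\xi|)}$ on $\mathbb R$.

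Split $\hat k-\Pi$ smoothly into pieces supported in $(-\infty,c_0/2]$, $[c_0/3,3C_0]$ and $[2C_0,\infty)$. On $\Sigma_M$, we have $|e^{i\varphi(x+iy)}|\le C_Me^{-y\varphi'(x)}$. Apply (T2) to the three pieces, moving to height $MN$ for the first and to height $-MN$ for the last. For $M$ large in terms of $A$, $B$ and $M_1$,
$$k*(ge^{i\varphi})=\Pi(D)(ge^{i\varphi})+O(e^{-(B-C_0M_1)N})\quad\text{on }\Sigma_{M_1}.$$

Expand $g(x+Nh)e^{iR(x,Nh)}=\sum_nb_n(x)h^n$. Cauchy's estimate gives $|b_n|\le C_M(2/M)^n$. Exactly,
$$\Pi(D)(ge^{i\varphi})(x)=e^{i\varphi(x)}\sum_{n\le AN}b_n(x)(-i/N)^n\Pi^{(n)}(\varphi'(x)).$$
Replacing $\Pi^{(n)}$ by $\hat k^{(n)}$ changes it by at most $(CAN)^ne^{-BN}$. For large $M$, the sum therefore changes by $O(e^{-BN})$.

Let $c_n=(-i/N)^n\hat k^{(n)}/\hat k$ on a complex neighbourhood of $[c_0,C_0]$. Cauchy's estimate with radius $cn/(AN)$ gives $|c_n|\le(CA)^n$ for $n\le AN$. For fixed $n$, we have $c_n\to(iq')^n$ locally uniformly. Choose $B$ large in terms of $M_1$, and then $M$ large. We obtain
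$$E=\sum_{n\le AN}b_n\,c_n(\varphi')+O(e^{-N}).$$
Dominated convergence proves the first assertion.

If $g=1$, then $\partial_xR(x,h)=\varphi'(x+h)-\varphi'(x)-h\varphi''(x)$. The hypothesis on $\varphi'''$ thus gives $\|b_n\|_{BV(I)}\le C_M(2/M)^n$. Also, $\varphi'$ is bounded in $BV(I)$, and the remainder $O(e^{-N})$ is holomorphic on $\Sigma_1$. So the same dominated convergence holds in $BV(I)$. ∎

### A.6 Proof of Lemma 3

*Step 1: choice of a phase.* By evenness, take $z\ge0$. Fix $\eta>0$, put $d(x)=(1+\eta-|x|/N^2)_+$, and define
$$H_0(x)=\eta+2\pi(1+\eta)\min\{d(x),d(z)\}.$$
Let $\omega_0=\lim\Lambda^{-1}(H_0(z))$ and $y_0=q'(\omega_0)$. For a small $a'>0$, define $\zeta$ by
$$\hat\zeta(\xi)=e^{-a'^2\xi^2/2}\Big(\frac{y_0\xi/2}{\sinh(y_0\xi/2)}\Big)^2.$$
This function is entire, has integral one, and decays rapidly on every horizontal strip. Taking Fourier transforms shows that
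$$\int_{-1}^1(1-|v|)\,\zeta(x+iy_0v)\,dv\ \text{ is the }\mathcal N(0,a'^2)\text{ density}.\tag{6}$$

Set $H=H_0*N^{-1}\zeta(\cdot/N)$, and let $\varphi$ be a real primitive of $\Lambda^{-1}(H)$. On $\Sigma_M$ we have $H(x)=H_0(\operatorname{Re}x)+O(1/N)$ and $H'=O(N^{-2})$. Moreover, $H''$ is a sum of four terms $\pm2\pi(1+\eta)N^{-3}\zeta((x-x_i)/N)$, one for each corner $x_i$ of $H_0$. So Lemma 4 applies. On $\mathbb R$, write
$$k*e^{i\varphi}=\varepsilon\,e^{i(\varphi+\psi)},\qquad\varepsilon>0.$$

Since $\varphi''=H'/q'(\varphi')^2$, the following holds up to $o(1)$ in $BV(I)$:
$$\psi=\operatorname{Re}R(x,iY)=-\frac{Y^2}2\int_{-1}^1(1-|v|)\varphi''(x+ivY)\,dv=-\frac{N^2}2\int_{-1}^1(1-|v|)H'(x+ivY)\,dv.$$
The last step uses that $\varphi'(x+ivY(x))-\varphi'(x)$ has $BV(I)$ norm $O(1/N)$. This follows from $Y'=O(1/N)$ and the bounds on $\varphi''$ and $\varphi'''$.

The outer corners lie at distance $\eta N^2$ from $I$, so they contribute a constant plus $o(1)$. The ratio $Y/N$ is bounded, has derivative $O(N^{-2})$, and tends to $y_0$ within distance $O(N)$ of $\pm z$. By the rapid decay of $\zeta$, we may replace it by $y_0$ in the terms from the inner corners. With $\Phi$ the standard normal distribution function, (6) yields
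$$\psi(x)=\pi(1+\eta)\Big[\Phi\Big(\frac{x-z}{a'N}\Big)+\Phi\Big(\frac{x+z}{a'N}\Big)-1\Big]+o(1)\quad\text{in }BV(I).\tag{7}$$
By Lemma 4, $\log E$ is bounded and holomorphic on each $\Sigma_M$. Hence $\psi'=O(1/N)$, and $\Theta=\varphi+\psi$ is increasing. Also, $\varepsilon$ extends holomorphically to $\Sigma_M$, with $|\varepsilon|\le C_Me^{-Nq_N(c_0)}$.

*Step 2: a comparison measure.* Let $T$ be a smooth even cutoff, equal to one on $[-c_0/4,c_0/4]$ and supported in $[-c_0/2,c_0/2]$. Put $\rho=(TP)(D)\varepsilon$. Then $|\rho|\le e^{-cN}$ on each $\Sigma_M$, with $c$ independent of $M$. By (T2) with arbitrarily large $M$, the difference $k*\rho-\varepsilon=(T-1)(D)\varepsilon$ is negligible.

Let $\delta=N^{-3}$. For $\theta\in[0,2\pi)$, define
$$\tilde\lambda_\theta=(1+2\rho\cos\delta)\sum_{j\in\mathbb Z}e^{ij(\varphi-\theta)}.$$
By Poisson summation, this is a positive measure supported on $\{\varphi\in\theta+2\pi\mathbb Z\}$. We claim that, uniformly in $\theta$,
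$$\tilde F_\theta:=k*\tilde\lambda_\theta-1=2\varepsilon\big[\cos\delta+\cos(\Theta-\theta)+O(e^{-cN})\big].\tag{8}$$

By conjugation, it is enough to bound the remaining terms with $j\ge1$. For any fixed $j_0$, Lemma 4 bounds the terms with $2\le j\le j_0$, and the $\rho$ term with $j=1$, by $O(\varepsilon e^{-cN})$. For $j>j_0$, split $\hat k$ smoothly into pieces supported in $\xi\le jc_0/2$ and $\xi\ge jc_0/4$. Apply (T2) with $y=N$ and $y=0$, respectively. Since $|e^{ij\varphi(x+iN)}|\le e^{-3c_0jN/4}$, the term is $O(e^{-cNj}+e^{-cNj^\beta})$. For large $j_0$ these bounds sum to $O(\varepsilon e^{-N})$. This proves (8).

*Step 3: sign changes.* Let $W^*=W\cup(-W)$, and suppose that $F<\varepsilon\delta^2$ on $W^*$ along a subsequence. Put $S=\operatorname{supp}\lambda\cup W^*$.

Let $n(\theta)$ count the intervals $\theta+2\pi j+(0,2\pi)$ that meet $\varphi(S)$. For almost every $\theta$, the measures $\lambda$ and $\tilde\lambda_\theta$ share no atom. Their difference is then nonnegative on $n(\theta)$ intervals and nonpositive elsewhere. By (T5), $F-\tilde F_\theta$ has at most $2n(\theta)$ sign changes.

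Let $n'(\theta)$ count the intervals $\theta+2\pi j+[-\pi+2\delta,\pi-2\delta]$ that meet $\Theta(S)$. At the corresponding points of $S$, (8) gives $\tilde F_\theta\ge\varepsilon\delta^2>F$. Between two such points from different intervals lies a point of $I$ with $\Theta-\theta\in\pi+2\pi\mathbb Z$. There $\tilde F_\theta<0\le F$. So there are at least $2n'(\theta)-2$ sign changes, and $n'\le n+1$.

Integrating over $\theta$, with $|\cdot|$ denoting Lebesgue measure,
$$|\Theta(S)+[0,2\pi-4\delta]|\le|\varphi(S)+[0,2\pi]|+2\pi.\tag{9}$$
For an increasing $C^1$ function $f$,
$$|f(S)+[0,l]|=l+\int_Sf'+\sum_U\min\Big(l,\int_Uf'\Big),$$
where $U$ ranges over the bounded gaps of $S$. So removing $4\delta$ from (9) costs $O(N^2\delta)=o(1)$. Since $\min(l,\cdot)$ is 1-Lipschitz, (9) implies
$$\int_{W^*}\psi'-\int_{I\setminus W^*}|\psi'|\le2\pi+o(1).$$
By (7), the left side is at least $2\pi(1+\eta)\{1-4\Phi(-a/a')\}-o(1)$. This is a contradiction when $a'$ is small.

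Since $F$ is even, we conclude that $\max_WF\ge\delta^2\min_{W^*}\varepsilon=e^{-Nq(\omega_0)+o(N)}$. Finally, $\omega_0\to\omega(u)$ as $\eta\to0$. ∎

### A.7 Proof of Theorem 3

*Step 1: no long gaps.* Let $z/N^2\to u\in(-1,1)$. Fix $0<\Omega<\omega(u)$ and $l>\pi/\Omega$, and consider
$$g_0(x)=(l^2-x^2)\frac{\cos^2(\Omega x/2)}{(\pi^2/\Omega^2-x^2)^2}.$$
This function is integrable, has spectrum in $[-\Omega,\Omega]$, and is nonpositive for $|x|\ge l$. At $l=\pi/\Omega$ its integral would be zero, by Poisson summation over the odd multiples of $\pi/\Omega$. Hence $\int g_0>0$.

Put $g(x)=g_0(x-z)e^{-(x-z)^2/(2N^{3/2})}$. By (T4) and Lemma 2,
$$\Big|\int g\,d\nu\Big|=\Big|\int F\,P(D)g\,dx\Big|\le e^{N[q(\Omega)-q(\omega(u))]+o(N)}\to0.$$
If $(z-l,z+l)$ missed $\operatorname{supp}\lambda$, we would have $\int g\,d\nu\le-\int g\,dx\to-\int g_0<0$. So the gaps of $\operatorname{supp}\lambda$ near $uN^2$ are at most $2\pi/\omega(u)+o(1)$, locally uniformly in $u\in(-1,1)$.

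*Step 2: no excess zeros.* Consider points of $I$ whose positions divided by $N^2$ tend to $u\in[-1,1]$. Put $\omega=\omega(u)$ and $\varepsilon=e^{-Nq(\omega)}$. Lemma 3 and a diagonal argument give points $z\in I$, within $o(N)$ of the given ones, with $F(z)\ge\varepsilon e^{-o(N)}$.

Fix $\eta\in(0,1)$, and let $f=m_{\omega+\eta}(D)F$. This function is entire. By Lemma 2 and the explicit kernel in (T4),
$$|f(x+iy)|\le\varepsilon e^{(\omega+\eta)|y|+o(N)}\qquad\text{for }|x+iy-z|\le N.$$
Let $r=aN$ and $C_1=\omega(0)+3$. Apply (T1) to the symbols $\xi^n(1-m_{\omega+\eta})\hat k$. They are negligible on $|\xi|\le\omega+\eta/2$ for $n=O(N)$. Beyond that range, $q_N(\xi)-q(\omega)\ge c\,(1+\log(1+|\xi|))$. So there is $c>0$ such that, for all small $a$,
$$\|(F-f)^{(n)}\|_\infty\le\varepsilon e^{-cN},\qquad0\le n\le C_1r.$$
Both $c$ and the bound on $a$ can be chosen independently of $u$. Take $a\le\min(1,c/4)$.

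By Step 1, we can select $(\omega/2\pi-o(1))\sqrt N$ zeros of $F$ in each successive block of length $\sqrt N$ in $[z-r,z+r]$. If $\omega=0$, select none. Now take any $e\le r$ further zeros in $[z-r/2,z+r/2]$ that are interior to $I$. By (1), $F'$ also vanishes at every selected point.

Let $\Pi$ be the Hermite interpolant of $F-f$ at the selected points, each taken twice. There are at most $C_1r$ nodes. Newton's formula gives
$$|\Pi|\le\varepsilon e^{-cN}\sum_n\frac{(2r)^n}{n!}\le\varepsilon e^{-cN/2}$$
on the disc of radius $r$ about $z$. Thus $f+\Pi$ is entire, has a double zero at each selected point $x_j$, and has modulus at least $F(z)/2$ at $z$. Jensen's formula gives
$$2\sum_j\log\frac r{|x_j-z|}\le\frac2\pi(\omega+\eta)r+o(N).$$
The zeros selected in blocks contribute at least $2\omega r/\pi-o(N)$ to the left side. The others contribute at least $2e\log2$. Therefore $e\le\eta r/2$ for large $N$. This excludes an infinite set of zeros, and shows that $I\cap[z-r/2,z+r/2]$ contains at most $(\omega/2\pi+\eta)r$ zeros.

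*Step 3: summation.* The sequence of centres in Step 2 was arbitrary. So its bound holds uniformly over subintervals of $I$ of length $(1-\eta)r$. Cover $I$ by such subintervals, let $N\to\infty$ and then $\eta\to0$, and combine with Step 1. For $-1\le u_1<u_2\le1$, both the zeros of $F$ and the points of $\operatorname{supp}\lambda$ in $[u_1N^2,u_2N^2]$ number
$$(1+o(1))\frac{N^2}{2\pi}\int_{u_1}^{u_2}\omega(u)\,du.$$
Substituting $N^{2-1/\beta}=L/2$ and $u=2s-1$ proves the theorem. ∎
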